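# Generic Collapse and Non-Convergence of Diversity Transferring in Disentangled Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In disentangled federated learning (DFL), each client trains its prediction head on frozen copies of the other clients' domain-specific extractors. We ask whether this step, called diversity transferring, lets training come to rest. For almost every sufficiently large and high-dimensional dataset, it does so only by collapse. With bias-free analytic extractors of any depth, linear heads and any positive weight decay, every stationary point has one of two forms: 1) all specific features lie on a single line, or 2) at most one client has a nonzero specific extractor. For linear extractors and weight decay below an explicit threshold, even these points are unstable. No local Nash equilibrium exists, and alternating training fails to converge from almost every initialization. Returning the transfer gradients to the owners of the extractors restores convergence without collapse.

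## 1. Introduction

Attributes that predict the label at one client may be useless at another. DFL (Luo et al., 2022) addresses this with two branches: an invariant extractor, which the server aggregates, and a specific extractor, which each client trains for itself. In diversity transferring, a client also passes its data through everyone else's specific extractors and trains its head on the results.

The convergence analysis of Luo et al. treats each local loss as a function of that client's model alone. Under diversity transferring it also depends on the other clients' specific extractors, which are changing. The local optima that the analysis presupposes must therefore hold simultaneously, as an equilibrium. **Can the specific branches all be at rest at once?**

**Rotation symmetry** suggests that they cannot. Rotating all specific features and counter-rotating all heads changes no loss, so the stationarity equations have fewer effective unknowns than parameters. For a single objective, the symmetry makes equally many equations redundant. Freezing destroys this redundancy, because a head is pulled toward the foreign extractors and they feel no reaction.

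This count is only a heuristic. Networks with weight decay have highly degenerate stationary points, where other equations may become redundant. Our proof bounds all such redundancies. It shows that a non-collapsed stationary point would have a square Jacobian whose kernel is larger than its cokernel.

Our contributions are as follows:

- Every stationary point is collapsed for almost every dataset, at any depth and any positive transfer weight (Theorem 3.2). This does not depend on the optimizer.
- For linear extractors, no local equilibrium exists and alternating training almost surely fails to converge (Theorem 3.3).
- A conditional version of the collapse theorem covers nonlinear heads and general analytic architectures (Proposition 3.4).
- Returning the transfer gradients removes the obstruction (Theorem 4.1).

## 2. Related Work

**Partial personalization** has convergence guarantees for alternating and simultaneous updates (Pillutla et al., 2022), with later refinements (Chen et al., 2023; Mishchenko et al., 2023). In these works no client's loss involves another client's private parameters. Multiplayer federated learning (Yoon et al., 2025; Balani et al., 2026) allows such coupling and seeks an equilibrium, whose existence Yoon et al. assume.

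**Games without equilibria** are known from examples. Farnia and Ozdaglar (2020) exhibit GANs with no Nash equilibrium. Letcher (2021) constructs a two-dimensional game in which many gradient methods have bounded, non-convergent iterates, and asks whether this happens in high-dimensional games of practical interest. Theorem 3.3 establishes it for alternating descent in a published federated method, for almost every dataset satisfying an explicit inequality.

**Equivariant dynamics** is the source of our heuristic. Generic equivariant vector fields drift along group orbits (Field, 1980; Krupa, 1990), and non-reciprocal couplings produce rotating phases (Fruchart et al., 2021). The genericity theorems allow arbitrary equivariant perturbations of the field. We keep the architecture and losses fixed and vary the data, and then the answer depends on the architecture (Section 4.2). In a self-supervised model, Yao et al. (2026) find the opposite effect: stopping gradients creates non-collapsed fixed points. Our proofs also borrow the sample-counting idea of Sontag (2002) and the saddle-avoidance strategy of Lee et al. (2016).

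## 3. Diversity Transferring as a Game

### 3.1. Definition of Stationarity

There are $K\ge2$ clients. Client $k$ holds $n_k$ samples $(x_{ki},y_{ki})\in\mathbb R^d\times\mathbb R^m$, with sample mean $\mathbb E_k$. The labels are fixed, and $X\in\mathbb R^{d\times N}$ collects all inputs. Write $E_c$ for the invariant extractor and $E_j:\mathbb R^d\to\mathbb R^r$ for the specific extractor of client $j$. Head $k$ combined with extractor $j$ has prediction and loss

$$f_{kj}(x)=U_kE_c(x)+V_kE_j(x),\qquad L_{kj}=\mathbb E_k\,\ell(f_{kj}(x),y).$$

Client $k$ controls $\theta_k=(U_k,V_k,\vartheta_k)$, where $\vartheta_k$ parametrizes $E_k$. Its objective is Eq. (8) of Luo et al. with weight decay added:

$$h_k=\sum_j w_{kj}L_{kj}+I_k+\frac\rho2\|\theta_k\|^2,\qquad w_{kk}=1,\quad w_{kj}=\frac{\lambda}{K-1}\ \ (j\ne k).\tag{1}$$

Here $\lambda,\rho>0$ are arbitrary, and $I_k$ penalizes the mutual information (MI) between $E_k$ and $E_c$. The other MI term of DFL involves only invariant branches, and we absorb it into the server rule below. Put

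$$\Gamma(\theta)=(\nabla_{\theta_1}h_1,\dots,\nabla_{\theta_K}h_K).$$

**Definition 3.1.** A point is *stationary* if $\Gamma=0$. Let $\mathcal E_j$ be the span of the values of $E_j$. The *rank* of the point is $s=\dim\sum_j\mathcal E_j$. The point is *collapsed* if $s\le1$ or at most one $E_j$ is nonzero.

A local Nash equilibrium, where each $\theta_k$ locally minimizes $h_k$, is stationary.

### 3.2. Framework

**Extractors.** Each specific extractor ends in a linear layer: $E_j(x)=A_j\phi(x;\xi_j)$ and $\vartheta_j=(A_j,\xi_j)$. It is *linear* if $\phi(x)=x$. An orthogonal matrix $R$ acts on all clients at once by $A_j\mapsto RA_j$ and $V_j\mapsto V_jR^\top$.

**Invariant aggregation.** We allow two treatments of the invariant parameter $\omega_c$.

- *Frozen.* It has any fixed value, as in the first stage of a DFL round. An *instance* is then $X$.
- *Trained.* It is an additional unknown, and $\Gamma$ gains the component $\Xi+\rho(\omega_c-\bar\omega)$. Here $\Xi$ is any rotation-invariant analytic function of $\omega_c$, $X$, the heads and the features $E_j(x_{ki})$, such as an averaged local update. Weight decay pulls toward a reference $\bar\omega$, such as a random initialization. An *instance* is then $(X,\bar\omega)$.

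**Optimization process.** With $\omega_c$ frozen, one round of alternating training is as follows.

> **Step 1:** Every client sets $\vartheta_k\leftarrow\vartheta_k-\eta\nabla_{\vartheta_k}h_k$ and distributes $E_k$.
>
> **Step 2:** Every client sets $(U_k,V_k)\leftarrow(U_k,V_k)-\eta\nabla_{(U_k,V_k)}h_k$.

### 3.3. Convergence Analysis

We use the following assumptions.

**1. Convex loss.** The labels form a finite set that affinely spans $\mathbb R^m$. The loss is $\ell(f,y)=\Phi(f)-\langle y,f\rangle+b(y)\ge0$, with $\Phi$ analytic and $\nabla^2\Phi\succ0$. Write $\sigma=\nabla\Phi$. This covers the square loss, and cross-entropy on $m+1$ classes with centered logits.

**2. Analytic, bias-free extractors.** We have $E_c(x)=g_0(W_0x;\nu_0)$. The specific extractors are linear, or $\phi(x;\xi_j)=\varphi(W_jx;\xi_j')$. The maps $g_0,\varphi$ are analytic and vanish when their first argument is zero. For linear extractors put $W_j=A_j$. Every $W_j$ has at most $d_1$ rows. Bias-free tanh, GELU and SiLU networks of any depth qualify.

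**3. Data processing.** We have $I_k=I(S_k,C_k)$, where the columns of $S_k$ and $C_k$ are the values of $E_k$ and $E_c$ on a fixed batch of client $k$. The function $I$ is analytic, and $I(TS,C)\le I(S,C)$ whenever $\|T\|_{\rm op}\le1$. Examples are $0$, $\|SC^\top\|_F^2$, and the Gaussian MI estimate with unit channel noise. Samples outside the batch are called *free*.

**4. Large data.** Let $q$ be the value that $\dim\theta$ would have if the input dimension were $(K+1)d_1$. Then $d>q+(K+1)d_1$, and every client has more than $2q$ free samples of each label.

Since $q$ does not depend on $d$, both $N\gg d$ and $d\gg N$ are allowed. Assumption 3 makes every $h_k$ rotation-invariant.

**Theorem 3.2. Collapse of stationary points.** *Let Assumptions 1–4 hold, with the invariant branch frozen or trained. For Lebesgue-almost every instance, every stationary point is collapsed.*

Thus, after an arbitrarily small Gaussian perturbation of any instance, no optimizer can bring DFL to a stationary point with two nonzero specific branches spanning two feature directions.

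To exclude collapsed limits as well, we measure how far one specific feature is from being enough:

$$\mu(X)=\min_k\ \inf_{U,\ \operatorname{rank}B\le1}\big\|\mathbb E_k\big[(\sigma(UE_c(x)+Bx)-y)x^\top\big]\big\|_F .$$

For the square loss with $m\ge2$, we have $\mu(X)>0$ for almost every $X$ (Appendix A.4).

**Theorem 3.3. Non-convergence of alternating training.** *Let Assumptions 1–4 hold with linear extractors, a frozen invariant branch, $I_k=0$ and $r>m$. For almost every $X$ with $\rho<\mu(X)/\sqrt{2m}$:*

1. *There is no local Nash equilibrium.*
2. *For all $\eta\in(0,1/\rho)$ outside a finite set, almost every initialization gives $\limsup_t\|\Gamma(\theta^t)\|>0$. In particular, the iterates do not converge.*
3. *For any bounded set of initializations, the iterates stay bounded if $\eta$ is small enough.*

Finally, consider arbitrary analytic $\phi$ and frozen $E_c$, and arbitrary analytic heads $P^k(c,e)=P(c,V_ke;\zeta_k)$. This allows convolutions, biases and multilayer heads. Restrict a stationary point to the feature space $\sum_j\mathcal E_j$. Call it *identifiable* if the following holds for every $k$: whenever a variation of $\theta_k$ changes $\sum_jw_{kj}\ell(f_{kj}(x),y)$, to first order, by a function of $y$ alone, it changes neither of the functions $E_k$ and $P^k$ to first order.

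**Proposition 3.4. General architectures.** *Let Assumptions 1 and 3 hold, with more than $2\dim\theta$ free samples per client and label. For almost every $X$, every identifiable stationary point has rank at most one.*

All proofs are in Appendix A.

## 4. Case Studies

This section is analytical. We report no experiments.

### 4.1. Clarification

An exact solution shows what the persistent motion can look like. Take $K=2$, $\lambda=1$, $\rho=0.1$ and the square loss, with no invariant branch or MI term. Let $y\in\mathbb R^2$ and $x=(x_1,x_2)\in\mathbb R^2\times\mathbb R^2$, and identify complex numbers with $2\times2$ rotation-scaling matrices. For $j\neq k$, let both attributes have identity second moment at client $k$, and let

$$\mathbb E_k[x_kx_j^\top]=\mathbb E_k[yx_j^\top]=0.85-0.25i,\qquad \mathbb E_k[yx_k^\top]=1.2+0.2i .$$

These moments are realizable when the labels have large enough variance. At $E_k(x)=ax_k$ and $V_k=v$ with $va=1$, the flow $\dot\theta=-\Gamma$ reads

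$$\dot a=(0.2+0.2i)\bar v-0.1a,\qquad \dot v=(0.05-0.05i)\bar a-0.1v .$$

It is solved by $a(t)=\sqrt2\,e^{it/10}$ and $v=1/a$. The predictions are constant, yet the weights average to zero over a period. A head stored for half a period predicts the opposite sign.

### 4.2. Scope

**Weights and predictions.** Our theorems concern weights and gradients. As the example shows, they are compatible with flat loss curves such as those reported for DFL.

**The single surviving branch.** This case of Definition 3.1 is needed. A deep bias-free extractor with all weights zero has zero gradient, so one client can train alone while the other extractors stay at zero.

**Nonlinear heads.** Theorem 3.2 does not extend to all heads. Take $P^k(c,e)=U_kc+B_k(V_ke)^{\odot2}$, and let each client minimize $h_k$ within its own block of feature coordinates. Then $V_kE_j=0$ for $j\ne k$, and the square has zero derivative there. The result is stationary, because each head ignores the transferred features.

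**Not covered.** We do not treat ReLU, batch normalization, a trained MI critic, or $\rho=0$. Assumption 4 is a crude sufficient condition, and it restricts Theorem 3.2 to networks that are narrow relative to the data.

### 4.3. Application

Suppose client $k$ sends $w_{kj}\nabla_{\vartheta_j}L_{kj}$ back to client $j$, who adds it to its own gradient. This message has the size of the extractor that $k$ received. A simultaneous update is then gradient descent on $\mathcal H=\sum_kh_k$.

**Theorem 4.1. Convergence with returned gradients.** *Under the hypotheses of Theorem 3.3, fix a bounded set of initializations and a sufficiently small $\eta$. Then*

$$\frac1T\sum_{t<T}\|\nabla\mathcal H(\theta^t)\|^2\le\frac{2\mathcal H(\theta^0)}{\eta T},$$

*and from almost every such initialization the iterates converge to a non-collapsed critical point of $\mathcal H$.*

## 5. Conclusion

Diversity transferring turns the local stage of DFL into a game that, under our assumptions, has only collapsed stationary points for almost every dataset. Positive transfer weights do not avoid this however small they are, and neither does a different optimizer. For linear extractors, returning the gradients does. It remains open to remove the dimension condition and to determine when the predictions converge although the weights do not.

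## Appendix A

Write $\epsilon_{kj}=\sigma(f_{kj})-y$. Let $J$ be the Jacobian of $\Gamma$ with respect to the unknowns. It is a square matrix.

### A.1. Generic Instances

**Lemma A.1.** *At a stationary point, the columns of $A_k$ and the rows of $V_k$ lie in $\mathcal E=\sum_j\mathcal E_j$. Also $\Pi_kA_k=0$, where $\Pi_k$ is the orthogonal projector onto $\ker V_k$.*

*Proof.* Shrink the $\mathcal E^\perp$ part of $A_k$, the $\mathcal E^\perp$ part of $V_k$, or $\Pi_kA_k$. Each operation preserves client $k$'s losses $L_{kj}$ and does not increase $I_k$. It lowers the weight decay to first order unless that part is zero. ∎

After a rotation and the deletion of zero coordinates, a stationary point of rank $s$ is therefore stationary for the model of width $s$. That model inherits the assumptions. We apply the following lemmas to each width $s\le r$ and discard the union of the null sets.

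**Lemma A.2.** *For almost every instance $D$, every stationary point and every $\psi\in\ker J^\top$ satisfy $\psi^\top\partial_D\Gamma=0$.*

*Proof.* The zero set of an analytic map is a countable union of smooth submanifolds (Bierstone and Milman, 1988). Apply this to $\Gamma$ as a function of the unknowns and $D$. By Sard's theorem, almost every $D$ is a regular value of the projection from each submanifold. At a zero over such a $D$, every $\dot D$ lifts to a tangent vector, so $\partial_D\Gamma\,\dot D\in\operatorname{im}J$. ∎

In the trained case, varying $\bar\omega$ shows that the server component of $\psi$ is zero. In both cases we can thus write $\psi=(\psi_1,\dots,\psi_K)$ and view $\psi_k=(\dot U_k,\dot V_k,\dot\vartheta_k)$ as a variation of $\theta_k$. For any such variation, define

$$\delta f_{kj}=\dot U_kE_c+\dot V_kE_j+\mathbf 1_{j=k}V_k\dot E_k,\qquad \Psi_{k,y}(x)=\sum_jw_{kj}\langle\sigma(f_{kj}(x))-y,\ \delta f_{kj}(x)\rangle .$$

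Let $M_k(x)$ be the derivative of $V_kE_k(x)$ with respect to the pre-activation $W_kx$. Put $\beta_{ki}=M_k(x_{ki})^\top\epsilon_{kk}(x_{ki},y_{ki})$.

We use the following counting fact.

**(V)** *For an analytic family $\chi(z;\pi)$, the tuples $(\pi,z_1,\dots,z_n)$ with $\chi(\cdot;\pi)\not\equiv0$ and all $\chi(z_i;\pi)=0$ lie in countably many submanifolds of codimension $n$.*

Indeed, at each $z_i$ some $z$-derivative of $\chi$, possibly of order zero, vanishes and has nonzero $z$-gradient. These $n$ equations are independent.

**Lemma A.3.** *For almost every instance, every stationary point has the following properties.*

*(a) The row spaces of $W_0,\dots,W_K$ form a direct sum $\mathcal Z$.*

*(b) If $a\perp\beta_{ki}$ for all free samples $i$, then $M_k(\cdot)a\equiv0$. This applies whenever $a\perp\operatorname{col}W_k$.*

*(c) Suppose a variation has the rows of $\dot W_k$ in $\mathcal Z$, and $\nabla\Psi_{k,y}$ vanishes at client $k$'s free samples with label $y$. Then $\Psi_{k,y}$ is constant.*

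*Proof.* First let $\omega_c$ be frozen. Let $X_k$ hold the inputs of client $k$, and let $\Delta_k$ be the gradient of $L_{kk}+I_k$ with respect to $W_kX_k$. Its column at a free sample is $\beta_{ki}/n_k$. Stationarity gives

$$\rho W_k=-\Delta_kX_k^\top.\tag{2}$$

Let $\mathcal Z$ be the sum of the row spaces, and put

$$t=\dim\mathcal Z-\operatorname{rank}W_0,\qquad e=d-\dim\mathcal Z>q,\qquad \tau=\sum_k\operatorname{rank}\Delta_k .$$

By (2), $\tau\ge\sum_{k\ge1}\operatorname{rank}W_k\ge t$. Parametrize the pairs $(\theta,X)$ with given $t$ and $\tau$ by choosing, in order:

| Choice | Dimension |
|---|---|
| the subspace $\mathcal Z\supset\operatorname{row}W_0$ | $te$ |
| $\theta$, with the rows of each $W_k$ in $\mathcal Z$ | at most $q$ |
| the components of the inputs in $\mathcal Z$ | $N(d-e)$ |
| their components $X_k^\perp$ in $\mathcal Z^\perp$ | $e(N-\tau)$ |

For the last row, the first three choices determine every $\Delta_k$, and (2) forces $\Delta_k(X_k^\perp)^\top=0$. We retain $\tau$ linearly independent rows of these constraints, which is an open condition on the earlier choices. So the pairs are covered by smooth images of countably many manifolds of dimension at most

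$$Nd+q-(\tau-t)e.$$

If $\tau>t$, this is less than $Nd$, and the corresponding $X$ form a null set. Hence $\tau=t$. This proves (a). It also gives $\operatorname{col}\Delta_k=\operatorname{col}W_k$, which proves the second sentence of (b).

Next adjoin $a$, or the variation in (c), to the parameters. This adds at most $q$ dimensions. The function $\langle\sigma(f_{kk})-y,M_ka\rangle$ and the partial derivatives of $\Psi_{k,y}$ depend only on the component of $x$ in $\mathcal Z$. Suppose one of them is nonzero but vanishes at more than $2q$ samples. Then (V) lowers the total dimension below $Nd$, so this occurs only on a null set. This proves (c). In (b) it gives $\langle\sigma(f_{kk})-y,M_ka\rangle\equiv0$ for every label. Subtracting across labels gives $M_ka\equiv0$.

In the trained case, choose $\omega_c$ first, separating cases by the rank of $W_0$. This adds at most $\dim\omega_c$ dimensions. The reference $\bar\omega=\omega_c+\Xi/\rho$ is a smooth function of the choices, so the same count applies to $(X,\bar\omega)$. ∎

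### A.2. Proof of Theorem 3.2

**Lemma A.4.** *For almost every instance, every stationary point and every $\psi\in\ker J^\top$ satisfy*

$$\dot U_kE_c\equiv0,\qquad \dot V_kE_j\equiv0\ \ (j\ne k),\qquad \dot V_kE_k+V_k\dot E_k\equiv0.\tag{3}$$

*Proof.* A free sample enters $\psi^\top\Gamma$ only through $\Psi_{k,y_{ki}}(x_{ki})/n_k$. By Lemma A.2, $\nabla\Psi_{k,y_{ki}}(x_{ki})=0$.

Let $\dot W^\perp$ be the part of $\dot W_k$ with rows in $\mathcal Z^\perp$. The $\mathcal Z^\perp$ component of this gradient is $(\dot W^\perp)^\top\beta_{ki}$. By Lemma A.3(b), $M_k\dot W^\perp\equiv0$, so $\dot W^\perp$ does not contribute to $\Psi_{k,y}$. By (c), each $\Psi_{k,y}$ is constant, and it is zero at $x=0$. Since the labels affinely span $\mathbb R^m$,

$$\sum_jw_{kj}\delta f_{kj}\equiv0,\qquad \sum_jw_{kj}\langle\sigma(f_{kj}),\delta f_{kj}\rangle\equiv0.\tag{4}$$

For $0\le l\le K$, let $\mathcal X_l=\{x:W_jx=0\text{ for all }j\in\{0,\dots,K\}\setminus\{l\}\}$. By (a), $W_l\mathcal X_l=\operatorname{col}W_l$. The terms of (4) with $j\ne k$ are invariant under translation by $\mathcal X_k$. Hence so are $\delta f_{kk}$ and $\langle\sigma(f_{kk}),\delta f_{kk}\rangle$.

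Fix $l\ne k$ and $x\in\mathcal X_l$. For $x'\in\mathcal X_k$, the chain rule gives

$$\delta f_{kk}(x+x')=\delta f_{kk}(x')+\dot U_kE_c(x)+M_k(x')\dot W_kx .$$

The left side does not depend on $x'$, and $\delta f_{kk}(x')=\delta f_{kk}(0)=0$. So $v=M_k(x')\dot W_kx$ does not depend on $x'$. By (b), we may replace $\dot W_kx$ here by its projection $a$ onto $\operatorname{col}W_k$. Choose $x'\in\mathcal X_k$ with $W_kx'=a$. Integrating along this direction gives

$$f_{kk}(x+tx')=f_{kk}(x)+tv\qquad(t\in\mathbb R).$$

There are two cases.

- If $l\ge1$, then $\delta f_{kk}(x)=v$, and (4) gives $v=-w_{kl}\dot V_kE_l(x)$.
- If $l=0$, then (4) gives $v=-(1+\lambda)\dot U_kE_c(x)$, so $\delta f_{kk}(x)=\frac{\lambda}{1+\lambda}v$.

In both cases, translation invariance makes $\langle\sigma(f_{kk}(x)+tv),v\rangle$ constant in $t$. Strict convexity forces $v=0$. This proves the first two identities of (3), and the third follows from (4). ∎

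*Proof of Theorem 3.2.* Take a stationary point of rank $s$, reduced to width $r=s$. Let

$$\mathcal N_k=\Big(\sum_{j\ne k}\mathcal E_j\Big)^\perp,\qquad p_k=\dim\mathcal N_k .$$

These subspaces are independent. Indeed, if $\sum_ku_k=0$ with $u_k\in\mathcal N_k$, then $u_k=-\sum_{j\ne k}u_j$ is also orthogonal to $\mathcal E_k$, and hence is zero. So $\sum_kp_k\le s$. Moreover $V_k$ is injective on $\mathcal N_k$, and $\bigcap_k\ker V_k=0$, because $\ker V_k\perp\mathcal E_k$ by Lemma A.1.

**Upper bound on the cokernel.** Let $\psi\in\ker J^\top$. By (3), every $\delta f_{kj}$ vanishes. The $U_k$ and $V_k$ columns of $\psi^\top J=0$ therefore read

$$\rho\dot U_k=0,\qquad \rho\dot V_k+\mathbb E_k[\epsilon_{kk}\dot E_k^\top]=0 .$$

Multiply the second equation by $V_k^\top$, use (3) twice, and then use stationarity in $V_k$:

$$\rho\dot V_kV_k^\top=\mathbb E_k[\epsilon_{kk}E_k^\top]\dot V_k^\top=\sum_jw_{kj}\mathbb E_k[\epsilon_{kj}E_j^\top]\dot V_k^\top=-\rho V_k\dot V_k^\top .$$

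By (3), the rows of $\dot V_k$ lie in $\mathcal N_k$. In an orthonormal basis of $\mathcal N_k$, let $Q$ and $B$ be the restrictions of $\dot V_k$ and $V_k$. Then $QB^\top+BQ^\top=0$, and $B$ has full column rank. Hence $Q=BC$ for a skew-symmetric $p_k\times p_k$ matrix $C$.

Let $\mathcal K_0$ be the subspace of $\ker J^\top$ on which all $\dot V_k$ vanish. We have shown that

$$\dim\ker J^\top\le\dim\mathcal K_0+\sum_k\binom{p_k}2.\tag{5}$$

**Lower bound on the kernel.** Let $\psi\in\mathcal K_0$. It moves only the extractors, and $\nabla_{\vartheta_k}h_k$ involves no other client's parameters. The $\vartheta_k$ columns of $\psi^\top J=0$ therefore give $H_k\dot\vartheta_k=0$, where $H_k=\nabla^2_{\vartheta_k}h_k$.

The reflection $A_k\mapsto(\mathrm{Id}-2\Pi_k)A_k$ preserves $h_k$ as a function of $\vartheta_k$ and fixes our point. So it commutes with $H_k$, and $H_k$ annihilates the direction $\Pi_k\dot A_k$. On the other hand, Assumption 3 gives

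$$h_k(A_k+t\Pi_k\dot A_k)\ge h_k(A_k)+\tfrac\rho2t^2\|\Pi_k\dot A_k\|^2 .$$

Thus $\Pi_k\dot A_k=0$, and so $\Pi_k\dot E_k\equiv0$. Since (3) gives $V_k\dot E_k\equiv0$, we obtain $\dot E_k\equiv0$.

It follows that $J\psi=0$. The extractor rows are $H_k\dot\vartheta_k=0$, and all other rows depend on the extractors only through their features.

Rotations preserve stationarity, so $\ker J$ also contains the variations $(\dot A_k,\dot V_k)=(\Omega A_k,-V_k\Omega)$ for skew-symmetric $\Omega$. Their $V$ components all vanish only if $\Omega=0$. Hence

$$\dim\ker J\ge\dim\mathcal K_0+\binom s2.\tag{6}$$

**Conclusion.** If the point is not collapsed, then $s\ge2$ and every $p_k\le s-1$. Therefore

$$\sum_k\binom{p_k}2\le\frac{s-2}2\sum_kp_k<\binom s2 .$$

Now (5) and (6) give $\dim\ker J^\top<\dim\ker J$, which is impossible for a square matrix. ∎

### A.3. Proof of Theorem 3.3

Put $G_{kj}=\mathbb E_k[\epsilon_{kj}x^\top]$. By Theorem 3.2 and Lemma A.1, a stationary point has rank at most $m<r$. After a rotation, it has a feature coordinate that no $A_k$ or $V_k$ uses. Denote the corresponding row of $A_k$ by $a_k^\top$ and the column of $V_k$ by $v_k$. At least $K-1$ clients have $\operatorname{rank}(V_kA_k)\le1$, and hence $\|G_{kk}\|_F\ge\mu$.

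**No equilibrium.** For such a client, $\|G_{kk}\|_{\rm op}\ge\mu/\sqrt m>\rho$. Setting $(v_k,a_k)=t(v,a)$ with unit vectors $v,a$ changes $h_k$ by

$$t^2(v^\top G_{kk}a+\rho)+O(t^4).\tag{7}$$

This is negative for suitable $v,a$ and small $t$.

**Boundedness.** Convexity in each block and $\ell\ge0$ give

$$\langle\nabla_{(U_k,V_k)}h_k,(U_k,V_k)\rangle\ge\rho\|(U_k,V_k)\|^2-(1+\lambda)\mathbb E_k\ell(0,y),$$

$$\langle\nabla_{A_k}h_k,A_k\rangle\ge\rho\|A_k\|^2-\mathbb E_k\ell(U_kE_c,y).\tag{8}$$

Choose a large ball for the heads, and then a large ball for the extractors. Gradients are bounded on their product. Expanding the squared norm after a step and using (8) shows that the product is invariant for small $\eta$.

**Instability.** Let $T$ be the map given by one round, and put $\alpha=1-\eta\rho\in(0,1)$. The unused coordinate gives an invariant subspace of $DT$, on which

$$a_k'=\alpha a_k-\eta G_{kk}^\top v_k,\qquad v_k'=\alpha v_k-\eta\sum_jw_{kj}G_{kj}a_j' .$$

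The $Km\times Km$ block matrix $[w_{kj}G_{kj}G_{jj}^\top]$ has trace

$$\sum_k\|G_{kk}\|_F^2\ge(K-1)\mu^2>Km\rho^2 .$$

So it has an eigenpair $(\kappa,v)$ with $\operatorname{Re}\kappa>\rho^2$. The roots of $(z-\alpha)^2=\eta^2\kappa z$ have product $\alpha^2$, and their sum has real part greater than $1+\alpha^2$. If both lay in the closed unit disc, we would have $|z_1|+|z_2|\le1+\alpha^2$. Hence one root has $|z|>1$. Taking $a_k=-\eta G_{kk}^\top v_k/(z-\alpha)$ gives an eigenvector of $DT$ with eigenvalue $z$.

**Countably many orbits.** For linear extractors, $\dot E_k\equiv0$ implies $\dot A_k=0$, so $\mathcal K_0=0$. By (5), a rank-$s$ stationary point of the width-$s$ model has $\dim\ker J\le\binom s2$. This is the dimension of its rotation orbit. By the implicit function theorem, the orbit is isolated among the stationary points of that model. So there are countably many stationary orbits in all.

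**Vanishing gradients force approach to one orbit.** Suppose $\Gamma(\theta^t)\to0$. By (8) the iterates are bounded, and their steps tend to zero. Their limit set is therefore connected, and it consists of stationary points. The Gram matrix of $(A_1,\dots,A_K,V_1^\top,\dots,V_K^\top)$, together with the $U_k$, is a continuous invariant that separates orbits. It takes countably many values on the limit set, so it is constant there.

**Each orbit attracts a null set.** Near a stationary point $\theta^*$, use coordinates $e^\Omega(\theta^*+n)$. Here $n$ is normal to the orbit, and $\Omega$ lies in a complement of the Lie algebra of the stabilizer. Let $\tilde T(n)$ be the normal coordinate of $T(\theta^*+n)$. By equivariance, the distances of the iterates to the orbit are $\|\tilde T^t(n)\|$ as long as they remain small.

The map $DT$ is the identity on the tangent space of the orbit, so $D\tilde T(0)$ retains the eigenvalue $z$. Split the normal space into its unstable and center-stable parts, with adapted norms. Near $0$, if the unstable part of the difference of two points dominates, it continues to dominate under $\tilde T$ and grows by a fixed factor. So the closed set of points that remain in a small closed ball meets each translate of the unstable subspace at most once. It is null by Fubini's theorem. Finitely many such charts cover the orbit.

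Finally, $\det DT(0)$ is a polynomial in $\eta$ that equals $1$ at $\eta=0$. Outside its finitely many roots, the analytic map $T$ has nonzero Jacobian almost everywhere, so preimages of null sets are null. A union over all times and orbits proves part 2. ∎

### A.4. Remaining Proofs

*Proof of Proposition 3.4.* The first assertion of Lemma A.1 and Lemma A.2 hold unchanged, so reduce to $r=s$. Apply (V) with parameters $(\theta,\psi_k)$ to the $x$-derivatives of the first-order change in client $k$'s per-sample loss. For almost every $X$ and every $\psi\in\ker J^\top$, this change is constant in $x$. Identifiability then gives $\dot E_k\equiv0$ and $\dot P^k\equiv0$.

So the off-diagonal block $J_{kj}$ annihilates $\psi_j$ on the right and $\psi_k$ on the left. The diagonal blocks are symmetric, and hence $\ker J^\top\subset\ker J$. If $s\ge2$, a nonzero infinitesimal rotation lies in $\ker J$ and changes some $E_k$. The inclusion is then strict, which is impossible. ∎

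**Lemma A.5.** *Let $E_c$ be frozen. Let $\gamma_k(x,y)$ be scalar functions that depend on $x$ only through $W_0x$, drawn from a fixed analytic family with at most $q$ parameters. For almost every $X$, the equation $\sum_k\mathbb E_k[\gamma_k(x,y)x]=0$ implies that every $\gamma_k\equiv0$.*

*Proof.* If some $\gamma_k(x_{ki},y_{ki})\ne0$, the equation determines the $\ker W_0$ component of $x_{ki}$ from the other variables. This removes more than $q$ dimensions. If all these values vanish, apply (V). ∎

*Positivity of $\mu$ for the square loss.* Let $R_k$ be the orthogonal projector onto $\ker\mathbb E_k[E_c(x)x^\top]$. Apply Lemma A.5 to $\gamma_k=a^\top y-b^\top E_c(x)$, with the other $\gamma_j$ equal to zero. It shows that $\mathbb E_k[yx^\top]R_k$ has rank $m$. Multiplying the matrix in the definition of $\mu$ by $R_k$ removes the $U$ term, and the $B$ term has rank at most one. So the infimum is at least the second singular value of $\mathbb E_k[yx^\top]R_k$, which is positive for $m\ge2$. ∎

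*Proof of Theorem 4.1.* The function $\mathcal H$ is nonnegative, coercive and analytic. For small $\eta$, the iterates stay in a compact sublevel set, and each step lowers $\mathcal H$ by at least $\frac\eta2\|\nabla\mathcal H\|^2$. Summing gives the rate. Bounded gradient descent with this sufficient decrease on an analytic function converges to a single critical point (Absil et al., 2005).

Suppose $A_j=0$ at a critical point. Then

$$\sum_kw_{kj}V_k^\top\mathbb E_k\big[(\sigma(U_kE_c(x))-y)x^\top\big]=0 .$$

Apply Lemma A.5 to each row and subtract across labels. This gives $V_k=0$ for all $k$, and then $A_k=0$ for all $k$. So every collapsed critical point has rank at most one.

Such a point has an unused feature coordinate, as in Lemma A.1. The perturbation in (7) changes no other client's objective, so it is a direction of negative curvature for $\mathcal H$. The gradient step therefore has an eigenvalue greater than one there. The Fubini argument of Appendix A.3, now without the quotient by rotations, shows that the points trapped near this critical point form a null set. Countably many such neighborhoods cover the collapsed critical points. For small $\eta$, the gradient step is analytic with nonzero Jacobian at $0$, so preimages of null sets are null. Hence almost every initialization has a non-collapsed limit. ∎
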